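# Almost Sure Uniqueness of the Maximum Likelihood Estimate in Normal Trajectory Mixtures with Full-Rank Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite mixtures of normal trajectories in which the design matrix of every subject has full column rank. We prove that almost every dataset has at most one maximum likelihood estimate, up to a permutation of the groups. This holds for every number of subjects and of groups, whether the error variance is known, common to all groups, or group-specific. Moreover, the local maximizers with fewer groups than subjects are finite in number, nondegenerate, and have pairwise different likelihoods. For group-specific variances, this last statement assumes that every subject has more measurements than there are coefficients.

**Keywords:** Identifiability, Finite Mixture Models, Maximum Likelihood, Ax–Schanuel Theorem.

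## 1 Introduction

A researcher who fits a mixture of trajectories wants the data to single out one set of groups. Noel and Schiltz ([11]) take this as the meaning of identifiability: a dataset should determine the parameter estimates up to the labels of the groups. Their theorems, like those of Teicher ([15]), Yakowitz and Spragins ([18]) and Hennig ([8]), concern a different property, namely that the *distribution* of the data determines the parameters. The second property does not imply the first. We end this article with an identifiable model whose estimate fails to be unique on an open set of datasets.

Most results on uniqueness of the estimate leave the number of groups unrestricted, which makes the problem concave. Lindsay and Roeder ([9]) treated one-dimensional families. Soloff, Guntuboyina and Sen ([13]) showed that uniqueness can fail for special multivariate datasets. Wang ([16]) recently proved that, for normal location mixtures with known covariances, such datasets form a null set.

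With a prescribed number $K$ of groups, concavity is lost and two unrelated local maxima could have the same height. Cox ([4]) ruled this out almost surely for univariate normal mixtures with known variance and $N\ge K^2$ observations.

In this paper, we prove almost sure uniqueness for all $K$ and all $N$, for the models of Nagin ([10]) and Schiltz ([12]) with arbitrary full-rank designs. For polynomial trajectories, full rank is the condition of [11]: each subject is observed at more distinct ages than the degree of the polynomial.

The proof rests on the transcendence theorem of Ax ([3]). Along a family of local maximizers, we show that the data and the posterior group probabilities satisfy no nontrivial polynomial relation. A persistent tie between two families forces their posterior probabilities to be linked by a fixed linear map, and this map must be a relabelling. Transcendence has entered the subject before. Améndola, Drton and Sturmfels ([1]) showed that normal mixture estimates can be transcendental, and Améndola and Rodriguez ([2]) proved that a normal mixture density has finitely many modes.

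Section two describes the models. Section three studies a single family of local maximizers. Section four proves the uniqueness theorem, extends it to an unknown common covariance matrix, and gives a weaker result for designs of arbitrary rank.

## 2 Finite Mixture Models

Subject $i=1,\dots,N$ has measurements $y_i\in\mathbb R^{T_i}$ and a fixed $T_i\times p$ design matrix $X_i$, whose columns may be powers of age, covariates and their products. The dataset is $y\in\mathbb R^n$, where $n=\sum_iT_i$. A subject belongs to group $k$ with probability $\pi_k$, and then

$$y_i\sim\mathcal N(X_i\beta_k,\sigma_k^2I_{T_i}).$$

We distinguish three models.

- **(M0)** All $\sigma_k$ equal a known $\sigma$. After whitening, this includes known subject-specific covariance matrices.
- **(M1)** All $\sigma_k$ equal an unknown $\sigma$. This is Nagin's base model.
- **(M2)** The $\sigma_k$ are unrestricted. This is the generalized model of Schiltz.

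Except in section 4.5, we make the following assumption.

**(R)** *Every $X_i$ has rank $p$. In (M2), moreover, $T_i>p$ for every $i$.*

The second condition is needed for an estimate to exist in (M2) when $K\ge2$. A subject with $T_i=p$ can be fitted exactly by a group of its own, which makes the likelihood unbounded. For $K=1$, (M2) coincides with (M1).

A *parameter with $K$ groups* is a list $\psi=(\pi_k,\beta_k,\sigma_k)_{k\le K}$ with positive weights of sum one and pairwise distinct $(\beta_k,\sigma_k)$. Put $\tau_k=\sigma_k^{-2}$ and

$$q_{ik}=-\tfrac12\tau_k|y_i-X_i\beta_k|^2,\qquad \varphi_{ik}=\sigma_k^{-T_i}e^{q_{ik}},\qquad f_i=\sum_k\pi_k\varphi_{ik},\qquad r_{ik}=\frac{\pi_k\varphi_{ik}}{f_i}.\tag{1}$$

Up to a constant, the log-likelihood is $\ell=\sum_i\log f_i$. A *local maximizer with $K$ groups* maximizes $\ell$ locally among parameters with $K$ groups. A *maximum likelihood estimate of order $K$* maximizes $\ell$ among parameters with at most $K$ groups.

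The matrix $r$ of posterior probabilities lies in the affine space $\mathcal A_K$ of $N\times K$ matrices with row sums one. This space has dimension $d=N(K-1)$. Write

$$s_i=X_i^\top y_i,\qquad u_i=|y_i|^2,\qquad H_k=\sum_ir_{ik}X_i^\top X_i,\qquad m_k=\sum_ir_{ik}T_i .$$

The likelihood equations are

$$\pi_k=\frac1N\sum_ir_{ik},\qquad \beta_k=H_k^{-1}\sum_ir_{ik}s_i,\qquad \sigma^2=\frac Sn\ \text{ in (M1)},\qquad \sigma_k^2=\frac{S_k}{m_k}\ \text{ in (M2)},\tag{2}$$

where

$$S_k=\sum_ir_{ik}|y_i-X_i\beta_k|^2=\sum_ir_{ik}u_i-\beta_k^\top H_k\beta_k,\qquad S=\sum_kS_k.\tag{3}$$

Through (2) and (3), we regard $\pi_k,\beta_k,\sigma_k^2$ and $q_{ik}$ as rational functions of $(y,r)\in\mathbb R^n\times\mathcal A_K$.

## 3 Local Maximizers

We use two known results. Call a set *definable* if it is described by a first-order formula built from real polynomials, inequalities and the exponential function. The first result is due to Wilkie ([17]) and van den Dries and Miller ([7]).

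**Proposition 1.** *A definable subset of $\mathbb R^n\times\mathbb R^b$ is a finite union of analytic cells. The projection of a cell to $\mathbb R^n$ is either null or open. In the second case, the cell is the graph of an analytic map on a connected open set $U\subset\mathbb R^{n+e}$, whose coordinates are those of $\mathbb R^n$ and $e\ge0$ of the others.*

**Proposition 2 (Ax).** *Let $U\subset\mathbb R^a$ be open and connected. Let $F$ be a field of quotients of real analytic functions on $U$ that contains $\mathbb R$ and the coordinates. Suppose that $x_1,\dots,x_b\in F$ are analytic and linearly independent over $\mathbb Q$ modulo constants, and that all $e^{x_j}$ lie in $F$. Then $\operatorname{trdeg}_{\mathbb R}F\ge a+b$.*

Indeed, Theorem 3 of [3] gives $\operatorname{trdeg}_{\mathbb R}\mathbb R(x,e^x)\ge b+\rho$, where $\rho$ is the rank of the Jacobian of $x$. There are $a-\rho$ independent vector fields annihilating $x$ and $e^x$, so the coordinates add at least $a-\rho$ to the transcendence degree.

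Fix $K$. The pairs $(y,\psi)$ such that $\psi$ is a local maximizer with $K$ groups for the data $y$ form a definable set. Throughout this section, we fix one of its cells with open projection. The quantities in (1) are then analytic functions on the corresponding set $U\subset\mathbb R^{n+e}$.

**Proposition 3.** *The matrix $r$ has rank $K$ almost everywhere on $U$. In particular, $K\le N$.*

*Proof.* We work over the field of quotients of analytic functions on $U$. Let $\Gamma$ be the space of vectors $\gamma$ with $\sum_k\gamma_k\varphi_{ik}=0$ for all $i$. We must show that $\Gamma=0$.

Take $\gamma\in\Gamma$ with analytic entries. By (2), $\sum_i\varphi_{ik}/f_i=N$, so $\sum_k\gamma_k=0$. At any point of $U$, replacing $\pi$ by $\pi+t\gamma$ leaves every $f_i$ unchanged. For small $t$ it therefore gives another local maximizer. Subtracting the likelihood equations for $\theta=(\beta,\sigma)$ at the two maximizers gives

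$$\sum_{i,k}\gamma_k\nabla_\theta\varphi_{ik}/f_i=0.\tag{4}$$

Now differentiate $\sum_k\gamma_k\varphi_{ik}=0$ on $U$ with respect to $y_j$, divide by $f_i$ and sum over $i$. The terms containing derivatives of $\gamma$ vanish because $\sum_k\gamma_k=0$. Those containing derivatives of $\theta$ vanish by (4). There remains

$$\sum_k\gamma_k\varphi_{jk}\tau_k(y_j-X_j\beta_k)=0\qquad\text{for all }j.$$

It follows that $(\gamma_k\tau_k)_k\in\Gamma$. This is trivial in (M0) and (M1). In (M2), it is obtained by projecting orthogonally to the columns of $X_j$. Since $X_j$ is injective, we then have $(\gamma_k\tau_k\beta_{ka})_k\in\Gamma$ for every coordinate $a$.

Thus $\Gamma$ is stable under coordinatewise multiplication by the vectors $(\tau_k)_k$ and $(\tau_k\beta_{ka})_k$. These vectors separate the indices $k$, so by interpolation $\Gamma$ is stable under every coordinate projection. No nonzero element of $\Gamma$ has a single nonzero coordinate. Hence $\Gamma=0$. □

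Let $F=\mathbb R(y,r,\sigma)$ be the field generated by these functions on $U$. It contains $\psi$, $q$ and the coordinates of $U$, and it is algebraic over $\mathbb R(y,r)$. Its elements are real functions, so a positively weighted sum of squares in $F$ vanishes only if each term does.

A *tangent vector* is a pair $(\dot y,\dot r)\in F^n\times F^{N\times K}$ in which $\dot r$ has zero row sums. A dot over a function of $(y,r)$ denotes its derivative in this direction. An $\mathbb R$-derivation $\delta$ of $F$ is determined by the tangent vector $(\delta y,\delta r)$. The derivations thus form a subspace, of dimension $\operatorname{trdeg}_{\mathbb R}F$, of the $(n+d)$-dimensional space of tangent vectors.

In (M2), the map $\dot y\mapsto(\dot s,\dot u)$ is onto by (R), and $\dot u$ enters $\dot S_k$ through $(r^\top\dot u)_k$. Proposition 3 therefore gives the following fact.

**(V)** *In (M2), for any $\dot r$ and $\dot s$, there is a $\dot y$ that produces this $\dot s$ and makes all $\dot\sigma_k$ vanish.*

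Write $\langle c,q\rangle=\sum_{i,k}c_{ik}q_{ik}$. Let $\mathcal R$ be the space of rational $N\times K$ matrices $c$ with zero row sums for which $\langle c,q\rangle$ is constant on $U$. To each tangent vector we associate the matrix

$$\Lambda_{ik}=\frac{\dot r_{ik}}{r_{ik}}-\frac{\dot\pi_k}{\pi_k}+T_i\frac{\dot\sigma_k}{\sigma_k}.$$

**Proposition 4.** *We have $e=0$. A tangent vector comes from a derivation if and only if $\langle c,\Lambda\rangle=0$ for all $c\in\mathcal R$.*

*Proof.* If $c$ is an integer matrix with zero row sums, then

$$e^{\langle c,q\rangle}=\prod_{i,k}\big(\sigma_k^{T_i}r_{ik}/\pi_k\big)^{c_{ik}}\in F.\tag{5}$$

By Proposition 2, the derivations form a space of dimension at least $n+e+d-\dim\mathcal R$. For $c\in\mathcal R$ the function (5) is constant, so every derivation satisfies $\langle c,\Lambda\rangle=0$.

Both assertions follow if these conditions define a subspace of codimension $\dim\mathcal R$. It suffices to show that $\Lambda$ can be any matrix $g\in F^{N\times K}$ modulo *row functions*, that is, modulo matrices whose entries depend only on $i$.

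Suppose that $\dot r_{ik}/r_{ik}-\dot\pi_k/\pi_k=g_{ik}-b_i$, and put $a_k=\dot\pi_k/\pi_k$. Solving for $\dot r_{ik}$ and summing over $k$ and over $i$, we get

$$\dot r_{ik}=r_{ik}(g_{ik}+a_k-b_i),\qquad b_i=\sum_kr_{ik}g_{ik}+(ra)_i,\qquad (r^\top b)_k=\sum_ir_{ik}g_{ik}.\tag{6}$$

If $g=0$, then $b=ra$ and $r^\top b=0$. Hence $b=0$, then $a=0$ by Proposition 3, and so $\dot r=0$. The linear map from $\dot r$ to $g$ modulo row functions is therefore injective. Both spaces have dimension $d$, so it is bijective.

The remaining term $T_i\dot\sigma_k/\sigma_k$ is a row function in (M0) and (M1). In (M2), it can be made zero by (V). □

The cell is thus the graph of an analytic function $\psi(y)$ on a connected open subset of $\mathbb R^n$. We call such a function, or its restriction to a smaller connected open set, a *branch*.

**Theorem 1.** *Assume (R). On a branch with $K<N$ groups, $\mathcal R=0$. Consequently, no nonzero polynomial on $\mathbb R^n\times\mathcal A_K$ vanishes identically at $(y,r(y))$.*

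*Proof.* If $\mathcal R=0$, Proposition 4 gives $\operatorname{trdeg}_{\mathbb R}F=n+d$, which is the second assertion. The case $K=1$ is trivial. Let $2\le K<N$ and $c\in\mathcal R$.

*Step 1: the columns of $c$ lie in the column space of $r$.* We have

$$-2\langle c,q\rangle=\sum_iu_i\sum_k\tau_kc_{ik}+\sum_{i,k}\tau_kc_{ik}\big(|X_i\beta_k|^2-2\beta_k^\top s_i\big).\tag{7}$$

We claim that, for suitable matrices $B_k$ over $F$,

$$\sum_k\beta_k^\top B_k\beta_k-2\sum_k\tau_k\beta_k^\top\sum_ic_{ik}s_i=0\tag{8}$$

as a polynomial in $s$. Here $r$ and $\tau$ are treated as coefficients, and $\beta_k$ is the linear function of $s$ given by (2).

In (M0) and (M1), every $(\dot y,0)$ comes from a derivation, so the coordinates of $y$ are algebraically independent over $\mathbb R(r)$. The first sum in (7) is zero. The second is $\sigma^{-2}P(s)$, where $P$ is a quadratic form over $\mathbb R(r)$. For some real $\kappa$ we therefore have a polynomial identity in $y$, namely $P=\kappa$ in (M0) and $P=\kappa S$ in (M1). Since $n>Kp$, we can substitute a nonzero $y$ for which all $\beta_k$ vanish. Then $P=0$ and $S=|y|^2\neq0$, so $\kappa=0$. This proves (8).

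In (M2), let $F_0=\mathbb R(r,\sigma)$. A tangent vector with $\dot r=0$ and $\dot\sigma=0$ comes from a derivation that vanishes on $F_0$. Apply to (7) those with $\dot s=0$ and $r^\top\dot u=0$. We find that $(\sum_k\tau_kc_{ik})_i=r\gamma$ for some $\gamma\in F_0^K$. By (2) and (3), the first sum in (7) then equals

$$\sum_k\gamma_k(m_k\sigma_k^2+\beta_k^\top H_k\beta_k).$$

So a quadratic form over $F_0$ of the shape (8) takes at $s$ a value in $F_0$. By (V), the coordinates of $s$ are algebraically independent over $F_0$. This proves (8) again.

Now let $r^\top v=0$ and $\xi\in\mathbb R^p$. Replacing $s_i$ by $s_i+v_i\xi$ does not change the $\beta_k$, so (8) gives

$$\sum_k\tau_k(\beta_k^\top\xi)(c^\top v)_k=0.$$

The map $s\mapsto(\beta_1,\dots,\beta_K)$ is onto by Proposition 3. Hence $c^\top v=0$ whenever $r^\top v=0$, as required.

*Step 2: every column of $c$ has equal entries.* Write a column of $c$ as $rx$ with $x\in F^K$. Since $K<N$, there is a $v\ne0$ with $r^\top v=0$. By Step 1, the matrix $g=vx^\top$ is orthogonal to all of $\mathcal R$. Proposition 4 and its proof then provide a derivation $\delta$ for which $\delta r$ satisfies (6) with this $g$. With $w_i=v_i(rx)_i$, this reads

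$$\delta r_{ik}=r_{ik}(v_ix_k+a_k-b_i),\qquad b=w+ra,\qquad r^\top b=0.$$

In particular, $w^\top b=|b|^2=|w|^2-|ra|^2$.

The entries of $rx$ are rational numbers, so $\delta(rx)=0$. Using $v^\top r=0$, we obtain

$$0=v^\top(\delta r)x=\sum_{i,k}v_i^2r_{ik}x_k^2-w^\top b=\sum_{i,k}v_i^2r_{ik}\big(x_k-(rx)_i\big)^2+|ra|^2 .$$

All $r_{ik}$ are positive and some $v_i$ is nonzero. Hence all $x_k$ are equal, and we may write $c_{ik}=c_k$.

*Step 3: $c=0$.* Since $\sum_is_i=\sum_lH_l\beta_l$, the part of (8) that is bilinear in $\beta_k$ and $\beta_l$ gives

$$\tau_kc_kH_l+\tau_lc_lH_k=0\qquad(k\ne l).$$

The $H_k$ are positive definite. If $c\neq0$, all $c_k$ are therefore nonzero and have pairwise opposite signs. So $K=2$, and $\mathcal R$ is spanned by the matrix with rows $(1,-1)$. With $\omega_i=\operatorname{tr}X_i^\top X_i>0$, taking traces gives

$$\sigma_1^2\sum_i\omega_ir_{i1}=\sigma_2^2\sum_i\omega_ir_{i2}.\tag{9}$$

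Any $\dot r$ can be completed to a tangent vector with $\dot\sigma_1/\sigma_1=\dot\sigma_2/\sigma_2$. By Proposition 4, this vector comes from a derivation as soon as

$$\sum_i\dot r_{i1}\Big(\frac1{r_{i1}r_{i2}}-\frac1{\pi_1\pi_2}\Big)=0.\tag{10}$$

This has two consequences. First, $\mathbb R(r)$ has transcendence degree at least $N-1\ge2$. Second, by (9), equation (10) implies $\sum_i\omega_i\dot r_{i1}=0$. The two linear forms are thus proportional: for some $\lambda\in F$,

$$\frac1{r_{i1}(1-r_{i1})}=\frac1{\pi_1(1-\pi_1)}+\lambda\omega_i\qquad\text{for all }i.$$

So $r$ is algebraic over $\mathbb R(\pi_1,\lambda)$, and $\pi_1,\lambda$ must be algebraically independent.

Take a valuation of $\mathbb R(\pi_1,\lambda,r)$ that is trivial on $\mathbb R(\pi_1)$ and negative on $\lambda$. Each $r_{i1}(1-r_{i1})$ has positive valuation, so each $r_{i1}$ has residue $0$ or $1$. Since $N\pi_1=\sum_ir_{i1}$, the element $N\pi_1-j$ has positive valuation for some integer $j$. But it is a nonzero element of $\mathbb R(\pi_1)$, a contradiction. □

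For tangent vectors with $\dot y=0$, put

$$J_{ik}=\frac{\dot\pi_k}{\pi_k}-T_i\frac{\dot\sigma_k}{\sigma_k}+\dot q_{ik},\qquad (E\dot r)_{ik}=r_{ik}\Big(J_{ik}-\sum_lr_{il}J_{il}\Big).$$

The linear map $E$ is the Jacobian of one step of the EM algorithm (Dempster, Laird and Rubin [5]), written in the variable $r$.

**Proposition 5.** *On a branch with $K<N$ groups, $I-E$ is invertible over $F$, and the Hessian of $\ell$ is nonsingular for almost every $y$.*

*Proof.* The determinant of $I-E$ is a rational function of $(y,r)$. Evaluate it at a zero-one matrix $r\in\mathcal A_K$ without a zero column, and at a generic $y$. By (R) and $K<N$, the denominators $\pi_k$, $m_k$, $\det H_k$ and $\sigma_k^2$ are nonzero there. Also $E=0$, so the determinant equals one. By Theorem 1, it does not vanish identically on the branch. Being analytic, it vanishes only on a null set.

Let $Q(\psi,r)=\sum r_{ik}\log(\pi_k\varphi_{ik})$, and let $\mu(r)$ be the parameter given by (2). The gradient of $\ell$ is $Q_\psi(\psi,r(\psi))$, and $Q_\psi(\mu(r),r)=0$. The Hessian of $\ell$ is therefore $Q_{\psi\psi}(I-\mu_rr_\psi)$. The matrix $Q_{\psi\psi}$ is negative definite at $\mu(r)$, and

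$$\det(I-\mu_rr_\psi)=\det(I-r_\psi\mu_r)=\det(I-E).\qquad\square$$

## 4 Uniqueness for a class of finite mixture models

We can now state the main result. Parameters that differ by a permutation of the groups are regarded as equal.

**Theorem 2.** *Consider (M0), (M1) or (M2) under assumption (R). For Lebesgue almost every dataset $y$, the following hold.*

1. *There are finitely many local maximizers in total, and each has at most $N$ groups.*
2. *The local maximizers with fewer than $N$ groups have negative definite Hessians and pairwise different likelihoods.*
3. *For every $K$, there is exactly one maximum likelihood estimate of order $K$. The only exception is (M1) with $K\ge N$ and all $T_i=p$, where the likelihood is unbounded.*

The conclusions hold with probability one whenever the data have a joint density. The model need not be correctly specified.

We first study ties. Let $\psi$ and $\tilde\psi$ be branches on the same connected open set, with $K$ and $\tilde K$ groups, whose likelihoods are equal throughout that set. As in Cox ([4]), we differentiate this equality with respect to $y_i$. Both branches solve the likelihood equations, so

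$$\sum_kr_{ik}\tau_k(y_i-X_i\beta_k)=\sum_l\tilde r_{il}\tilde\tau_l(y_i-X_i\tilde\beta_l).\tag{11}$$

Let $\mathcal L$ be the space of pairs $(c,\tilde c)$ of rational matrices, of sizes $N\times K$ and $N\times\tilde K$, whose $2N$ row sums are all equal. Let $\mathcal R'\subset\mathcal L$ consist of the pairs for which $\langle c,q\rangle-\langle\tilde c,\tilde q\rangle$ is constant. Since $\prod f_i=\prod\tilde f_i$, every integer pair in $\mathcal L$ satisfies

$$e^{\langle c,q\rangle-\langle\tilde c,\tilde q\rangle}=\prod_{i,k}\big(\sigma_k^{T_i}r_{ik}/\pi_k\big)^{c_{ik}}\prod_{i,l}\big(\tilde\sigma_l^{T_i}\tilde r_{il}/\tilde\pi_l\big)^{-\tilde c_{il}}.\tag{12}$$

**Proposition 6.** *If $K,\tilde K<N$, then $K=\tilde K$. Moreover, $\mathcal R'$ is the graph of a linear automorphism $A$ of the space of matrices with equal row sums. This map preserves the row sum, and $\tilde r=A(r)$.*

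*Proof.* Let $F'=\mathbb R(y,r,\sigma,\tilde r,\tilde\sigma)$, and let $\mathcal D$ be the space of derivations of $F'$ that vanish on $\mathbb R(y)$. By (12) and Proposition 2,

$$\dim\mathcal D\ge\dim\mathcal L-\dim\mathcal R'.\tag{13}$$

For $\delta\in\mathcal D$, put $\Theta_{ik}=\delta r_{ik}/r_{ik}-J_{ik}$, with $J$ evaluated at $\dot r=\delta r$. Thus $\Theta=\Lambda-\delta q$. Define $\tilde\Theta$ in the same way, and consider the linear form

$$L_\delta(c,\tilde c)=\langle c,\Theta\rangle-\langle\tilde c,\tilde\Theta\rangle\qquad\text{on }\mathcal L\otimes F'.$$

It vanishes on $\mathcal R'$, because there both the function (12) and its exponent are constant.

If $L_\delta=0$, then $\Theta$ is a row function. This means that $\delta r=E\,\delta r$, so $\delta r=0$ by Proposition 5. Likewise $\delta\tilde r=0$, and hence $\delta=0$. By (13), the forms $L_\delta$ therefore make up the whole annihilator of $\mathcal R'$.

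Next, $\langle r,\Theta\rangle=\sum\delta r_{ik}-\langle r,J\rangle=0$. Indeed, $\langle r,J\rangle$ is the derivative of $Q(\cdot,r)$ in the direction $\delta\psi$, which vanishes by (2). The same holds on the other branch, so $L_\delta(r,\tilde r)=0$ for all $\delta$. We conclude that

$$(r,\tilde r)\in\mathcal R'\otimes F'.$$

Project $\mathcal R'$ to its first component. This projection is injective: if $c=0$, then $\tilde c$ has zero row sums and $\langle\tilde c,\tilde q\rangle$ is constant, so $\tilde c=0$ by Theorem 1. It is onto the matrices with equal row sums, because by Theorem 1 no nonzero linear form on that space vanishes identically at $r$. The same is true of the second projection. Comparing dimensions gives $K=\tilde K$, and the proposition follows. □

Substitute $\tilde r=A(r)$ in (11). By Theorem 1, the result is an identity of rational functions in which **$y$ and $r$ are independent variables**.

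Fix a dataset $y^0$ at which $r^0=r(y^0)$ and $\tilde r^0=\tilde r(y^0)$ have rank $K$. Almost every point of the domain qualifies. In sections 4.1 and 4.2 we show that every column of $\tilde r^0$ is proportional to a column of $r^0$. Both matrices have independent columns with the same sum, so they are then equal up to a permutation of the columns. By (2), the same holds for $\psi(y^0)$ and $\tilde\psi(y^0)$. We may assume that $2\le K<N$.

### 4.1 Nagin's base model

Consider (M0) or (M1). For fixed $r$, the left side of (11) is a constant multiple of $\nabla_{y_i}S$ in (M0), and of $\nabla_{y_i}\log S$ in (M1). For $r$ near $r^0$, the nonnegative quadratic forms $S(\cdot,r)$ and $S(\cdot,A(r))$ are therefore positive multiples of each other.

Now $S=|y|^2-\sum_k\beta_k^\top H_k\beta_k$. Since $K<N$, the eigenspace of its largest eigenvalue is

$$\Big\{y:\ \sum_ir_{ik}X_i^\top y_i=0\text{ for all }k\Big\}.$$

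By (R), this space determines the kernel of $r^\top$. So $r$ and $A(r)$ have the same column space for $r$ near $r^0$. By polynomial continuation,

$$\operatorname{rank}\,[\,r\mid A(r)\,]\le K\qquad\text{for all }r\in\mathcal A_K.\tag{14}$$

Call the affine functions $r_{ik}$ and $\pi_k$ on $\mathcal A_K$ *basic*. They are nonconstant and pairwise nonproportional. Since $A$ is an automorphism, so are the functions $\tilde r_{il}$ and $\tilde\pi_l$.

Apply (12) to an integer pair in $\mathcal R'$ whose second matrix has just two nonzero entries, opposite to each other, at $(i,l)$ and $(i,l')$. The variances cancel because all row sums are zero. We find that a power of $\tilde r_{il}\tilde\pi_{l'}/(\tilde r_{il'}\tilde\pi_l)$ is a constant times a product of integer powers of basic functions. By Theorem 1, this is an identity on $\mathcal A_K$. Unique factorization shows that every $\tilde r_{il}$ is a constant multiple of a basic function.

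For $i\ne j$, restrict to the affine subspace on which rows $i$ and $j$ of $r$ are equal. A generic matrix of this subspace has rank $K$, since $N-1\ge K$. By (14), $\tilde r_{il}=\tilde r_{jl}$ there.

At least two rows still vary independently on this subspace. Hence the only pairs of distinct basic functions that become proportional on it are the pairs $\{r_{ik},r_{jk}\}$. It follows that

$$\{\tilde r_{il},\tilde r_{jl}\}=\{\alpha r_{ik},\alpha r_{jk}\}$$

for some $k$ and some constant $\alpha\ne0$.

Since $N\ge3$, we can use two different values of $j$. This shows that the basic function proportional to $\tilde r_{il}$ belongs to row $i$. So $\tilde r_{il}=\alpha r_{ik}$, and then $\tilde r_{jl}=\alpha r_{jk}$ for every $j$, with the same $\alpha$ and $k$. The columns are proportional, as claimed.

### 4.2 The generalized model

Consider (M2). In (11), fix $r=r^0$ and take each $y_i$ nonzero and orthogonal to the columns of $X_i$. This is possible because $T_i>p$. Then all $\beta_k$ and $\tilde\beta_l$ vanish, and we obtain

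$$\sum_k\frac{r^0_{ik}\,m_k}{\sum_jr^0_{jk}u_j}=\sum_l\frac{\tilde r^0_{il}\,\tilde m_l}{\sum_j\tilde r^0_{jl}u_j}\qquad\text{for all }u\in(0,\infty)^N.$$

On each side, the numerators are positive and the denominators are pairwise nonproportional linear forms in $u$. The two rational functions must have the same poles. So here too the columns of $\tilde r^0$ are proportional to those of $r^0$.

### 4.3 Proof of Theorem 2

For every $K$, discard the projections of the cells whose projection is null. By Propositions 3 and 4, the remaining local maximizers lie on finitely many branches, each with at most $N$ groups. This proves part 1.

Take two branches with fewer than $N$ groups, and a connected component of their common domain. The difference of their log-likelihoods is analytic there. Either it vanishes only on a null set, or it vanishes identically. In the second case, we have just shown that the branches agree almost everywhere up to a permutation. Together with Proposition 5, this proves part 2.

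We turn to existence. In (M0) and (M2), for almost every $y$, the vector $(\varphi_{ik})_i$ tends to zero as $(\beta_k,\sigma_k)$ leaves every compact set. The supremum is therefore attained on the one-point compactification. It puts no weight at infinity, since redistributing such weight increases the likelihood.

In (M1), the same argument applies once $\sigma$ is confined to a compact interval. The likelihood tends uniformly to zero as $\sigma\to\infty$. If $K<N$ or some $T_i>p$, it also does so as $\sigma\to0$. Indeed, for almost every $y$, any $K$ trajectories then leave some subject at a distance bounded away from zero. In the exceptional case all subjects can be fitted exactly, and the likelihood is unbounded.

For $K<N$, uniqueness follows from part 2. Let $K\ge N$. A parameter with more than $N$ groups admits a nontrivial relation $\sum_k\gamma_k\varphi_{ik}=0$ for all $i$, with $\sum_k\gamma_k\le0$. Move the weights along $\gamma$ until one vanishes, and then renormalize. This does not decrease the likelihood. An estimate of order $K$ is therefore optimal among all finite mixtures.

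In (M1), two such estimates have the same $\sigma$ for almost every $y$. Indeed, outside a null set a tie persists locally, so (11) holds. For a subject with $T_i>p$, the component of (11) orthogonal to the columns of $X_i$ gives $\tau=\tilde\tau$.

In all three models, convex combinations of the mixing distributions of two estimates thus belong to the model. They are optimal by concavity of the logarithm. Two different estimates would give infinitely many local maximizers, contradicting part 1. □

In (M0) and (M2), identity (4) holds at every solution of the likelihood equations. Nothing else in the proofs of parts 1 and 2 uses maximality. For these two models, both parts therefore extend to all stationary points, with nonsingular in place of negative definite Hessians.

### 4.4 An unknown covariance matrix common to the groups

The argument also covers the classical homoscedastic mixture $\sum_k\pi_k\mathcal N(\beta_k,\Sigma)$ on $\mathbb R^p$, with an unknown positive definite matrix $\Sigma$.

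**Theorem 3.** *For almost every sample of size $N$, the local maximizers of this model with at most $N-p$ groups are finite in number, nondegenerate, and have pairwise different likelihoods. For every $K$, there is at most one maximum likelihood estimate of order $K$.*

*Proof.* Put $T_i=p$, $\sigma=(\det\Sigma)^{1/(2p)}$ and $q_{ik}=-\frac12(y_i-\beta_k)^\top\Sigma^{-1}(y_i-\beta_k)$. Formulas (5) and (12) are unchanged. Regard $y$ as an $N\times p$ matrix. The likelihood equation for $\Sigma$ is $N\Sigma=y^\top Wy$, where $W=W(r)$ is the matrix of the form $S$ in the scalar model with $X_i=1$. For positive $r$, this form is positive definite on $\mathbb R^N/\mathbb R\mathbf 1$.

Propositions 3 and 4 hold with the proofs given for (M1), with $\Sigma^{-1}$ in place of $\tau_k$. For $K=1$, Theorem 1 and Proposition 5 are immediate. For $2\le K\le N-p$ we have $p\le N-2$, and three places need a further argument.

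*In Step 1 of Theorem 1,* let $B$ be the matrix of the scalar form $P$, which also descends to $\mathbb R^N/\mathbb R\mathbf 1$. We now obtain that $\operatorname{tr}\big((y^\top Wy)^{-1}y^\top By\big)$ does not depend on $y$ for fixed $r$. So all sums of $p$ of the $N-1$ eigenvalues of $B$ relative to $W$ are equal. Since $p\le N-2$, the eigenvalues are equal, and $P$ is a multiple of $S$. The rest of the proof of Theorem 1 is that of the scalar model.

*In Proposition 5,* a zero-one matrix $r$ gives an invertible $\Sigma$ for generic $y$, because $N-K\ge p$. The proof of Proposition 6 then applies unchanged.

*In section 4.1,* the equality of the gradients says that $\det(y^\top\tilde Wy)/\det(y^\top Wy)$ does not depend on $y$. So all products of $p$ of the positive eigenvalues of $\tilde W$ relative to $W$ are equal. Hence $\tilde W$ is a positive multiple of $W$, and we conclude as in the scalar model.

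This proves the first assertion, and the second for $K\le N-p$. If $K>N-p$, some partition into at most $K$ groups has a singular within-group scatter matrix. The likelihood is then unbounded, and there is no estimate. □

### 4.5 Designs of arbitrary rank

Assumption (R) fails for very short panels, and for models with an intercept and covariates that are constant in time. A weaker result holds for such designs. It combines (11) with a dimension count of the kind used by Sontag ([14]).

**Proposition 7.** *Let the $X_i$ be arbitrary, and put $D=K(p+2)$. In each of (M0), (M1) and (M2), for almost every $y$, two stationary points with at most $K$ groups and equal likelihoods give the same distribution to all but at most $2D$ subjects. They therefore coincide if the model with at most $K$ groups remains identifiable after deleting any $2D$ subjects.*

*Proof.* Fix the two numbers of groups and a set $I$ of more than $2D$ subjects. Consider the triples $(y,\psi,\tilde\psi)$ in which $\psi$ and $\tilde\psi$ are tied stationary points that give different distributions to every subject in $I$. This set is definable. If its projection is not null, Proposition 1 gives an analytic choice of $(\psi,\tilde\psi)$ on an open set of datasets, and (11) holds there.

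For fixed $(\psi,\tilde\psi)$ and $i\in I$, equation (11) equates the logarithmic gradients of two different analytic densities at $y_i$. It confines $y_i$ to a set of dimension at most $T_i-1$. By the fibre dimension formula for definable sets ([6], Chapter 4), the triples satisfying these conditions form a set of dimension at most $2D+n-|I|<n$. Its projection cannot contain an open set. □

For instance, take polynomial trajectories of degree $p-1$, with each subject measured once and all ages distinct. By Hennig's theorem ([8]), any $K(p-1)+1$ subjects identify $K$ groups. The estimate, when it exists, is thus almost surely unique as soon as $N>3K(p+1)$.

**Example**

Identifiability alone cannot replace (R). Take (M0) with $\sigma=1$, straight lines, $K=2$, and three subjects measured once, at ages $-1,0,1$. This model is identifiable by Hennig's theorem. An estimate exists, because a diverging line stays close to at most one subject and can be replaced by a line through that subject.

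After subtracting a line, the data are $(0,h,0)$, where $h=y_2-(y_1+y_3)/2$. Let $h$ be large and put $\phi(x)=e^{-x^2/2}$. Give equal weights to the zero line and to the line through the first two points. This yields

$$f_1f_2f_3\ge\tfrac14\big(1+\phi(h)\big).\tag{15}$$

A unique estimate would be invariant under reversal of the age axis. There are two possibilities.

- *It consists of horizontal lines.* Then $f_1=f_3$ and $f_1+f_2\le1+\phi(h/2)$, so $f_1f_2f_3\le4/27+o(1)$.
- *It consists of two mirror lines with equal weights.* Then $f_1f_2f_3=\frac14\phi(x)\big(\phi(a)+\phi(b)\big)^2$, with $a+b+2x=2h$. If this is at least $\frac14$, then $|x|\le2$ and $\min(|a|,|b|)\le2$. It is therefore at most $\frac14\big(1+\phi(2h-6)\big)^2$.

For large $h$, both values are smaller than (15). Every dataset with $h$ large enough thus has at least two maximum likelihood estimates.
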